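# A Short Existence Proof for the Extended "Sequentially Drilled" Joint Congruence Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The likelihood equations of semi-blind Gaussian Independent Vector Analysis (IVA) form a quadratic system known as the extended "Sequentially Drilled" Joint Congruence (SeDJoCo) problem. Weiss, Yeredor, Cheema and Haardt proved that it is solvable whenever certain block matrices, assembled from its target-matrices, are positive definite. We give a two-paragraph proof of their theorem. A product of determinants is maximized on one ellipsoid, and each scalar equation is then read off from one elementary row operation. No growth estimate, matrix inverse or matrix gradient is needed. The solution obtained is still a global maximizer of the likelihood. As a by-product, a variant of the argument gives a necessary and sufficient condition for solvability in the positive semidefinite case.

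## I. Introduction

Many methods for Blind Source Separation (BSS) look for a congruence transformation that imposes a pattern of zeros on several "target-matrices" at once. In SeDJoCo [2] there are $K$ target-matrices of size $K\times K$. The $k$-th of them must be transformed into a matrix whose $k$-th column is $\mathbf e_k$, the $k$-th column of the identity matrix $\mathbf I_K$. Such a column is called "drilled". These conditions arise in Maximum Likelihood (ML) separation of Gaussian sources, in coordinated beamforming, and within auxiliary-function algorithms for IVA [3].

### A. From SeDJoCo to Extended SeDJoCo

Weiss *et al.* [1] showed that ML separation of $M$ statistically dependent Gaussian datasets couples $M$ such problems. The resulting extended SeDJoCo problem has $MK^2$ quadratic equations in $MK^2$ real unknowns, so its solvability is not evident. The existence theorem [1, Theorem 1] settles this under a positive definiteness assumption.

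The proof in [1], which is the only one we know of for general $K$ and $M$, maximizes the log-likelihood over all nonsingular demixing matrices. It bounds that function from above, examines it near singular matrices and at infinity, computes its matrix gradient, and rearranges the gradient into the drilled form. Our proof is also extremal, but it requires none of these four steps.

### B. Related Extremal Arguments

Maximizing a determinant on a compact set is a classical idea, and we do not claim it. It underlies Auerbach's lemma (see [4]). The closest general precedent is Lewis's lemma [5], which is proved by maximizing the determinant on the unit ball of a matrix norm and comparing the first-order changes of the two. Our proof adapts that scheme to a product of determinants. Restricting the perturbations to row operations lets us do without the inverse matrix and the dual norm that appear there.

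Two special cases have their own literature.

- For $M=1$, existence is proved in [2]. Dégerine and Zaïdi [6] studied determinant maximization with a separate ellipsoidal constraint on each row. For $M>1$ the rows belonging to different datasets are coupled, and we use a single joint constraint.
- For $K=1$, the problem is to scale a positive definite matrix to unit row sums, as done by Marshall and Olkin [7]. Ambrus [8] treats the equivalent "inverse eigenvector" equation by maximizing a product on an ellipsoid.

Row operations on a demixing matrix are also the update steps of the iterative source steering algorithm [9]. None of these results is used below.

Section II states the problem, proves the existence theorem and compares the two proofs. Section III, on which Section II does not depend, treats the semidefinite case. Section IV concludes.

## II. Theoretical Aspects of Extended SeDJoCo

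### A. Problem Formulations

Throughout, $j,k\in\{1,\ldots,K\}$, $m,\ell\in\{1,\ldots,M\}$ and $N\triangleq KM$. The data are $KM^2$ target-matrices $\mathbf Q_k^{(m,\ell)}\in\mathbb R^{K\times K}$, and the task is the following.

*P1: find $\mathbf B^{(1)},\ldots,\mathbf B^{(M)}\in\mathbb R^{K\times K}$ satisfying*

$$
\sum_{\ell=1}^M \mathbf B^{(m)}\mathbf Q_k^{(m,\ell)}\mathbf B^{(\ell)\mathrm T}\mathbf e_k=\mathbf e_k,\qquad\forall k,m. \tag{1}
$$

Let $\mathbf b_k^{(m)\mathrm T}$ be the $k$-th row of $\mathbf B^{(m)}$, and let $\delta_{jk}$ be the Kronecker delta. Taking the $j$-th entry of (1) gives an equivalent form.

*P2: find vectors $\mathbf b_k^{(m)}\in\mathbb R^K$ satisfying*

$$
g_{jk}^{(m)}\triangleq\sum_{\ell=1}^M \mathbf b_j^{(m)\mathrm T}\mathbf Q_k^{(m,\ell)}\mathbf b_k^{(\ell)}=\delta_{jk},\qquad\forall j,k,m. \tag{2}
$$

We collect the unknowns in $\widetilde{\mathbf B}\triangleq[\mathbf B^{(1)}\cdots\mathbf B^{(M)}]\in\mathbb R^{K\times N}$, whose $k$-th row is denoted $\widetilde{\mathbf b}_k^{\mathrm T}$. We collect the data in

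$$
\boldsymbol\Omega_k\triangleq\begin{bmatrix}\mathbf Q_k^{(1,1)}&\cdots&\mathbf Q_k^{(1,M)}\\ \vdots&\ddots&\vdots\\ \mathbf Q_k^{(M,1)}&\cdots&\mathbf Q_k^{(M,M)}\end{bmatrix}\in\mathbb R^{N\times N}. \tag{3}
$$

As in [1], a Positive Definite (PD) matrix is understood to be symmetric.

### B. Existence

**Theorem 1** (existence of a solution [1]): *If $\boldsymbol\Omega_1,\ldots,\boldsymbol\Omega_K$ are PD, then the extended SeDJoCo problem has a solution.*

*Proof:* Define

$$
p(\widetilde{\mathbf B})\triangleq\prod_{m=1}^M\big|\det\mathbf B^{(m)}\big|,\qquad
q(\widetilde{\mathbf B})\triangleq\sum_{k=1}^K\widetilde{\mathbf b}_k^{\mathrm T}\boldsymbol\Omega_k\widetilde{\mathbf b}_k. \tag{4}
$$

The quadratic form $q$ is PD, so the ellipsoid $\{q=N\}$ is compact. Let $\widetilde{\mathbf B}$ maximize $p$ on it. Then $p(\widetilde{\mathbf B})>0$, because the ellipsoid contains a nonzero multiple of $[\mathbf I_K\cdots\mathbf I_K]$. The ratio $p/q^{N/2}$ is unchanged by scaling, so $\widetilde{\mathbf B}$ maximizes this ratio among all nonzero matrices.

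Fix $j,k,m$, allowing $j=k$, and add $t$ times the $j$-th row of $\mathbf B^{(m)}$ to its $k$-th row. This multiplies $p$ by $|1+t\delta_{jk}|$. It also adds $t\mathbf v$ to $\widetilde{\mathbf b}_k$, where $\mathbf v$ has $\mathbf b_j^{(m)}$ as its $m$-th block and zeros elsewhere. Since $\mathbf v^{\mathrm T}\boldsymbol\Omega_k\widetilde{\mathbf b}_k=g_{jk}^{(m)}$, the value of $q$ becomes $N+2tg_{jk}^{(m)}+O(t^2)$. Hence, for small $t$, the ratio is multiplied by

$$
\frac{1+t\delta_{jk}}{\Big(1+\frac{2t}{N}g_{jk}^{(m)}+O(t^2)\Big)^{N/2}}
=1+t\Big(\delta_{jk}-g_{jk}^{(m)}\Big)+O(t^2). \tag{5}
$$

By maximality this factor is at most $1$ for both signs of $t$. Therefore $g_{jk}^{(m)}=\delta_{jk}$, which is (2). $\square$

### C. Discussion

The zeros in (2) have a geometric meaning. For $j\ne k$, the row operation moves $\widetilde{\mathbf B}$ along a straight line on which $p$ is constant. So $\widetilde{\mathbf B}$ is the point of that line nearest to the origin in the Euclidean norm $\sqrt q$, and $g_{jk}^{(m)}=0$ says that $\widetilde{\mathbf B}$ is perpendicular to the line. The level $q=N$ is what makes the remaining entries equal to $1$.

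Table I shows what has been removed from the original argument.

**Table I.** The ingredients of the two proofs.

| Step | Proof in [1] | Proof above |
|---|---|---|
| Upper bound on the objective | Hadamard's inequality, smallest eigenvalues, and a logarithmic inequality | Not needed |
| Existence of a maximizer | Behavior near singular matrices and at infinity | Compactness of an ellipsoid |
| First-order condition | Matrix gradients of $\log\lvert\det\rvert$ and of the coupled quadratic terms | One row operation, expanded in a scalar $t$ |
| Passage to the drilled form | Transposition and elimination of the inverse matrices | Not needed |

The link to ML estimation is retained. Up to an additive constant, the normalized log-likelihood in [1] is $C=\log p-q/2$. Every matrix with $p>0$ can be written as $s\mathbf X$ with $s>0$ and $q(\mathbf X)=N$, and

$$
C(s\mathbf X)=\log p(\mathbf X)+N\big(\log s-s^2/2\big). \tag{6}
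$$

The last term is largest only at $s=1$. Thus the maximizers of $p$ on the ellipsoid are exactly the global maximizers of the likelihood.

The proof also covers complex data with Hermitian PD matrices $\boldsymbol\Omega_k$. Replace every transpose by a conjugate transpose, and add $t\mathbf b_j^{(m)}$ to $\mathbf b_k^{(m)}$ with $t\in\mathbb C$. The factor (5) becomes $1+\operatorname{Re}\{t^*(\delta_{jk}-g_{jk}^{(m)})\}+O(|t|^2)$, which again forces (2).

## III. The Positive Semidefinite Case

When the $\boldsymbol\Omega_k$ are only Positive Semidefinite (PSD), a solution may exist although the likelihood has no maximum. For example, take $M=1$, $K=2$ and $\mathbf Q_k^{(1,1)}=\mathbf e_k\mathbf e_k^{\mathrm T}$. Then $\mathbf I_2$ solves (1), but the matrices $\left[\begin{smallmatrix}1&t\\-t&1\end{smallmatrix}\right]$ have $q=2$ and $p=1+t^2$, so $C$ is unbounded.

Such cases can be handled by applying the argument of Section II to the mixing matrices in place of the demixing matrices. To make the resulting condition explicit we use Rado's theorem [10]: given subspaces $W_1,\ldots,W_K$ of $\mathbb R^K$, there are linearly independent vectors $\mathbf w_k\in W_k$ if and only if $\dim\sum_{k\in J}W_k\ge|J|$ for every $J\subseteq\{1,\ldots,K\}$.

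**Theorem 2** (a necessary and sufficient condition): *Let $\boldsymbol\Omega_1,\ldots,\boldsymbol\Omega_K$ be symmetric and PSD. The extended SeDJoCo problem has a solution if and only if*

$$
\operatorname{rank}\sum_{k\in J}\mathbf Q_k^{(m,m)}\ge|J|,\qquad\forall m,\ \forall J\subseteq\{1,\ldots,K\}. \tag{7}
$$

*Proof:* Let $V$ be the vector space of tuples $(\boldsymbol\psi_1,\ldots,\boldsymbol\psi_K)$ with $\boldsymbol\psi_k\in\operatorname{range}\boldsymbol\Omega_k$. Let $\mathbf A^{(m)}$ be the $K\times K$ matrix whose $k$-th column is the $m$-th block of $\boldsymbol\psi_k$. On $V$ define

$$
\hat p\triangleq\prod_{m=1}^M\big|\det\mathbf A^{(m)}\big|,\qquad
\hat q\triangleq\sum_{k=1}^K\boldsymbol\psi_k^{\mathrm T}\boldsymbol\Omega_k^{\dagger}\boldsymbol\psi_k, \tag{8}
$$

where $\dagger$ denotes the pseudo-inverse. The form $\hat q$ is PD on $V$.

We first restate (7). Write $\boldsymbol\Omega_k=\mathbf R_k\mathbf R_k^{\mathrm T}$, and let $\mathbf R_k^{(m)}$ be the $m$-th block row of $\mathbf R_k$. The $m$-th block of $\boldsymbol\psi_k$ runs over $\operatorname{range}\mathbf R_k^{(m)}=\operatorname{range}\mathbf Q_k^{(m,m)}$. The range of a sum of PSD matrices is the sum of their ranges. By Rado's theorem, (7) therefore says that no $\det\mathbf A^{(m)}$ is the zero polynomial on $V$. Since a product of nonzero polynomials is nonzero, (7) holds if and only if $\hat p$ is not identically zero.

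Given a solution, set $\boldsymbol\psi_k=\boldsymbol\Omega_k\widetilde{\mathbf b}_k$. Then (2) reads $\mathbf B^{(m)}\mathbf A^{(m)}=\mathbf I_K$ for all $m$, so $\hat p>0$ at this tuple and (7) holds.

Conversely, assume (7). As in Theorem 1, the ratio $\hat p/\hat q^{N/2}$ attains a positive maximum at a tuple with $\hat q=N$. At this tuple put $\mathbf B^{(m)}\triangleq(\mathbf A^{(m)})^{-1}$. Now add $t\mathbf v$ to $\boldsymbol\psi_k$, where $\mathbf v\in\operatorname{range}\boldsymbol\Omega_k$ has blocks $\mathbf v^{(m)}$. By Cramer's rule, $\det\mathbf A^{(m)}$ is multiplied by $1+t\,\mathbf v^{(m)\mathrm T}\mathbf b_k^{(m)}$. The ratio is therefore multiplied by

$$
1+t\,\mathbf v^{\mathrm T}\big(\widetilde{\mathbf b}_k-\boldsymbol\Omega_k^\dagger\boldsymbol\psi_k\big)+O(t^2). \tag{9}
$$

By maximality, $\widetilde{\mathbf b}_k-\boldsymbol\Omega_k^\dagger\boldsymbol\psi_k$ is orthogonal to the range of $\boldsymbol\Omega_k$, and so lies in its kernel. Hence $\boldsymbol\Omega_k\widetilde{\mathbf b}_k=\boldsymbol\Omega_k\boldsymbol\Omega_k^\dagger\boldsymbol\psi_k=\boldsymbol\psi_k$. It follows that $g_{jk}^{(m)}$ is the $(j,k)$ entry of $\mathbf B^{(m)}\mathbf A^{(m)}=\mathbf I_K$, which is (2). $\square$

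Condition (7) involves only the diagonal blocks. A PSD extended problem is thus solvable exactly when each of its $M$ single-dataset problems is solvable.

## IV. Conclusion

The existence theorem for extended SeDJoCo follows from the compactness of an ellipsoid and the effect of a row operation on a determinant. The argument produces a global maximizer of the likelihood and applies to real and complex data alike. Applied to the mixing matrices, it also determines which PSD problems have a solution.
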